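# Geometric Stochastic Navigation Filter with Minimax Error Rates under Symmetric Log-Concave Feature Noise

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper determines how accurately the attitude, position, and linear velocity of a rigid body can be estimated from an inertial measurement unit (IMU) with Brownian noise of intensity $\sigma\le1$ and from known features observed with period $h$. The coordinates of the feature noise are independent and share a known symmetric log-concave density, which may have bounded support and infinite Fisher information. Position and velocity are bounded, while angular velocity and acceleration are unrestricted. One scalar equation defines a time scale $T$. For small $T$, a recursive filter with a barrier-shaped innovation converges from every initial estimate to root mean square errors of orders $\sigma T$, $\sigma T^{3/2}$, and $\sigma T^{1/2}$. If also $h\le T^{5/2}$, no estimator has smaller worst-case orders. The constants do not depend on $\sigma$, $h$, or the density. For uniform noise and $h\to0$, the orders are $h^{1/3}$, $h^{1/2}$, and $h^{1/6}$, compared with $h^{1/4}$, $h^{3/8}$, and $h^{1/8}$ for Gaussian noise. Under bounded noise, the filter also bounds the pose error with probability one at every frame.

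## I. Introduction

A vehicle that navigates without GPS must obtain its attitude, position, and linear velocity from an IMU and from features seen by a vision unit. Its designer needs to know which error bounds these sensors can support and which filter attains them.

Many solutions have been developed on the Lie group $\mathbb{SE}_2(3)$. They include the invariant extended Kalman filter [2], its iterated form [3], and hybrid observers with global convergence [4]; see [5] for a recent account. Hashim, Abouheaf, and Abido [1] combined Brownian IMU noise with the barrier transformations of prescribed performance control [6], which are related to funnel control [7]. Their theorem assumes noise-free features and bounded transformed errors, and it leaves the steady-state bounds to the user. Two questions therefore remain: 1) how small can these bounds be when the features are noisy, and 2) can a barrier give an accuracy beyond that of Kalman theory?

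The answers depend on the shape of the noise density. For uniform noise, the usual model of quantization, the Fisher information is infinite and the posterior Cramér–Rao bound [8] does not apply. Such densities are known to permit fast estimation of a constant parameter [9], [10] or a regression function [11]. The closest earlier work is that of Bibinger, Jirak, and Reiß [12]. They found the cube-root scale for a scalar diffusion observed in one-sided noise and proved that it is the optimal rate for estimating volatility.

Navigation adds a coupling that is absent from these problems. Position and attitude enter the same feature measurements, and the attitude error is the larger and rougher of the two. It blurs the edge of the noise density from which position would otherwise be inferred. The contributions are as follows, under the assumptions of Section III.

1. A recursive filter with output in $\mathbb{SE}_2(3)$ attains errors of orders $\sigma T$, $\sigma T^{3/2}$, and $\sigma T^{1/2}$ for every symmetric log-concave noise density, provided the time scale $T$ in (6) is small. Convergence is global and exponential (Theorem 1).
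2. These orders are minimax among all estimators when, in addition, $h\le T^{5/2}$ (Theorem 2). For a fixed density and a fixed $\sigma$, both conditions hold at all sufficiently high frame rates.
3. For uniform noise, the filter uses a funnel barrier and improves all three Gaussian orders by powers of $h$. Its position order $h^{1/2}$ is imposed by the attitude uncertainty, since $h^{3/5}$ is attainable when attitude is known (Proposition 2).
4. For bounded noise, the filter has probability-one pose bounds at every frame. No estimator has a nontrivial bound of this kind for velocity (Proposition 1).

Several ingredients are borrowed. Nonlinear transformations of the residual go back to Masreliez [13], and smoothing the score at a chosen scale is used in [14]. Filtering measured vectors before fitting an attitude follows [15]. The lower bound starts from the idea in [12] of separating regular observations from rare ones near the edge. Its new steps are an edge width that depends on the time since the last rare observation, and a change of the attitude path that conceals a position shift.

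Section II gives the notation and Section III formulates the problem. Section IV introduces the performance scale and the error transformation. Section V presents the filter, and Section VI proves the lower bounds. Section VII treats specific noise densities, and Section VIII concludes.

## II. Preliminary Material

The Euclidean norm and the induced matrix norm are denoted by $|\cdot|$, and $\|Z\|_q=(\mathbb E|Z|^q)^{1/q}$. The matrix $[x]_\times$ satisfies $[x]_\times y=x\times y$. An element of $\mathbb{SE}_2(3)$ is identified with a triple $(R,P,V)\in\mathbb{SO}(3)\times\mathbb R^3\times\mathbb R^3$. The symbol $\circ$ marks a Stratonovich differential. A subscript $c$ denotes an average over the features.

The affinity of two probability laws is $\mathcal A(\mathbb P_0,\mathbb P_1)=\int\sqrt{d\mathbb P_0\,d\mathbb P_1}$. The following facts are standard. For (A1) and (A3) see [16, Ch. 2], while (A2) follows from the Cameron–Martin formula.

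- **(A1)** Affinity is multiplicative over independent observations. It cannot decrease when part of the data is discarded.
- **(A2)** Two Brownian motions with diffusion matrix $\sigma\mathbf I_3$ and deterministic drifts differing by $v$ have affinity $\exp(-\int|v|^2dt/(8\sigma^2))$.
- **(A3)** Suppose a quantity takes fixed values at distance $2\Delta$ under two data laws of affinity $\mathcal A$. Under one of these laws, any given estimator errs by at least $\Delta$ with probability at least $\mathcal A^2/4$.

## III. Problem Formulation

In normalized units, the navigation dynamics are
$$
\dot R=R[\Omega]_\times,\qquad \dot P=V,\qquad \dot V=Ra+g, \tag{1}
$$
where $\Omega$ is the angular velocity, $a$ is the apparent acceleration, and $g$ is gravity.

**Definition 1.** Fix $\rho>0$. The class $\mathcal T$ consists of the solutions of (1) on $[0,\infty)$ with measurable, locally bounded $\Omega$ and $a$, and with $|P|\le\rho$ and $|V|\le\rho$.

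The motion is an unknown deterministic element of $\mathcal T$. The IMU supplies
$$
d\Theta=\Omega\,dt+\mathcal Q_\Omega\,d\beta_\Omega,\qquad dU=a\,dt+\mathcal Q_a\,d\beta_a, \tag{2}
$$
where $\beta_\Omega$ and $\beta_a$ are independent standard Brownian motions. At the frame times $t_k=kh$, $k\ge0$, the vision unit supplies
$$
y_{i,k}=R(t_k)^\top(p_i-P(t_k))+\nu_{i,k},\qquad i=1,\dots,n. \tag{3}
$$

**Assumption 1.** The features $p_1,\dots,p_n$ are known and do not lie on one line.

**Assumption 2.** The matrices $\mathcal Q_\Omega(t)$ and $\mathcal Q_a(t)$ are deterministic, measurable, and possibly unknown. Their norms are at most a known $\sigma\in(0,1]$.

**Assumption 3.** All coordinates of the $\nu_{i,k}$ are independent of each other and of the Brownian motions. They share a known, even, log-concave density $f$.

Throughout, the positive constants $c$, $C$, $C_1$, and $T_0$ depend only on the features, $\rho$, and $g$. The values of $c$ and $C$ may change from line to line, and $T_0\le1/16$ is sufficiently small.

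## IV. Guaranteed Performance

### A. Performance Scale

Let $\nu$ have density $f$. For $x\ge0$, define the tail and the hazard rate
$$
S(x)=\mathbb P\{|\nu|>x\},\qquad \lambda(x)=2f(x)/S(x),
$$
with $\lambda=\infty$ where $S=0$. Where $S>0$, one has $1/\lambda(x)=\int_0^\infty f(x+u)/f(x)\,du$. By log-concavity, the integrand is nonincreasing in $x$ and is at most $\exp(-u|f'(x)|/f(x))$. Hence
$$
\lambda\text{ is nondecreasing},\qquad |f'|\le\lambda f\ \text{ a.e. on }\{S>0\}. \tag{4}
$$
Also, $\lambda$ is continuous on $\{S>0\}$ and tends to infinity at a finite endpoint of the support. Define
$$
\eta(s)=\mathbb E\min\{1,s^2\lambda(|\nu|)^2\},\qquad s>0. \tag{5}
$$
This function is positive, continuous, and nondecreasing, so the following equation has a unique solution.

**Definition 2.** The performance scale $w>0$ and the time scale $T$ are given by
$$
w^2\eta(w)=\sigma^2h,\qquad T=w/\sigma. \tag{6}
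$$

Write $\eta_w=\eta(w)$. Then $\eta_w=h/T^2\le1$ and $w\le T$.

**Lemma 1.** For all $s>0$, $\eta(s)\le4f(0)s$. If $\eta_w<1$, then
$$
\eta(s)\le2\eta_w\,s/w,\qquad 0<s\le w. \tag{7}
$$

*Proof.* Let $x_s=\inf\{x\ge0:s\lambda(x)\ge1\}$ and $G(s)=\mathbb P\{|\nu|\ge x_s\}$. Then $G(s)\le\eta(s)$, and Fubini's theorem gives
$$
\eta(s)=\int_s^\infty 2s^2r^{-3}G(r)\,dr.
$$
If $s\lambda(0)<1$, either $x_s=\infty$ and $G(s)=0$, or $\lambda(x_s)=1/s$ and $G(s)=2sf(x_s)$. Since $\lambda(0)=2f(0)$, it follows that $G(s)\le2f(0)s$ for every $s$. This proves the first claim.

If $\eta_w<1$, then $w\lambda(0)<1$, so $G(r)/r$ is nondecreasing on $(0,w]$. Splitting the integral at $w$ yields
$$
\eta(s)\le\frac{2s^2\eta_w}{w}\Big(\frac1s-\frac1w\Big)+\frac{s^2}{w^2}\eta_w\le\frac{2\eta_ws}{w}.\qquad\blacksquare
$$

### B. Error Transformation

Define the odd function
$$
\psi(x)=\int_0^x\min\{1,w^2\lambda(|u|)^2\}\,du, \tag{8}
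$$
and apply it to vectors coordinatewise. An estimate with error $e$, corrected by $\psi$ of its noisy residual, has the new error
$$
\mathcal U(e,\nu)=e-\psi(e+\nu).
$$

**Lemma 2.** Let $\nu\in\mathbb R^{3n}$ have independent coordinates with density $f$. For all $e,e'\in\mathbb R^{3n}$,
$$
\mathbb E|\mathcal U(e,\nu)-\mathcal U(e',\nu)|^2\le(1-\eta_w)|e-e'|^2, \tag{9}
$$
$$
\mathbb E|\mathcal U(e,\nu)|^4\le(1-\eta_w/4)|e|^4+C\eta_ww^4. \tag{10}
$$
If $f$ is supported in $[-\varepsilon,\varepsilon]$, then $|x-\psi(x)|\le\varepsilon$ for all $x\in\mathbb R$.

*Proof.* The sublevel sets of $\psi'$ are centered intervals. Shifting $\nu_j$ cannot increase the probability of such an interval, because $f$ is even and unimodal. Therefore
$$
\mathbb E\psi'(\nu_j+x)\ge\mathbb E\psi'(\nu_j)=\eta_w\qquad\text{for all }x.
$$
The $j$th coordinate of the difference in (9) is $(1-\gamma_j)(e_j-e_j')$, where $\gamma_j\in[0,1]$ is the average of $\psi'$ between $\nu_j+e_j'$ and $\nu_j+e_j$. Since $\mathbb E\gamma_j\ge\eta_w$, (9) follows.

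Put $\psi_j=\psi(\nu_j)$. It has mean zero and finite moments. For $q\in\{2,4\}$, Hölder's inequality and $(\psi'/\lambda)^q\le w^q\psi'$ give the Hardy-type bound
$$
\mathbb E|\psi_j|^q=q\int_0^\infty\psi^{q-1}\,\frac{\psi'}{\lambda}\,2f\,dx\le q\|\psi_j\|_q^{q-1}w\eta_w^{1/q}.
$$
Thus $\mathbb E|\psi_j|^q\le q^qw^q\eta_w$.

Now take $e'=0$, so that $\mathcal U_j=(1-\gamma_j)e_j-\psi_j$. Using $2\gamma_je_j\psi_j\le\gamma_je_j^2/2+2\psi_j^2$, one finds
$$
|\mathcal U|^2\le|e|^2-\Gamma/2+Z,\qquad \Gamma=\sum_j\gamma_je_j^2,\quad Z=\sum_j(3\psi_j^2-2e_j\psi_j).
$$
Since $0\le\Gamma\le|e|^2$, squaring gives
$$
|\mathcal U|^4\le|e|^4-|e|^2\Gamma/2+2|e|^2Z+2Z^2.
$$
The expectation is at most $(1-\eta_w/2)|e|^4+C\eta_w(w^2|e|^2+w^4)$. Young's inequality gives (10). The last claim holds because $0\le\psi'\le1$, with $\psi'=1$ outside $[-\varepsilon,\varepsilon]$. $\blacksquare$

## V. Nonlinear Stochastic Navigation Filter

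The filter tracks the body-frame features by estimates $\hat y_i$, fits a pose $(\hat R,\bar P)$ to them, and smooths the fitted position over the time $T$. A body-frame vector $b$ stores the recent accelerometer increments, so that they are rotated whenever the attitude is corrected. Define
$$
\bar P=p_c-\hat R\hat y_c,\qquad \hat V=\hat Rb+\hat W.
$$

**Algorithm 1.** Set $b(0)=0$, and choose any deterministic $\hat y_i(0^-),\hat P(0),\hat W(0)\in\mathbb R^3$.

*Update at each $t_k$, in this order:*
$$
\begin{aligned}
\hat y_i&\leftarrow\hat y_i+\psi(y_{i,k}-\hat y_i),\\
\hat R&\leftarrow\arg\min_{R'\in\mathbb{SO}(3)}\sum_i|p_i-p_c-R'(\hat y_i-\hat y_c)|^2.
\end{aligned}\tag{11}
$$
*Prediction between frames:*
$$
\begin{aligned}
d\hat R&=\hat R\circ[d\Theta]_\times,\\
d\hat y_i&=[\hat y_i]_\times\circ d\Theta-\hat R^\top\hat V\,dt,\\
db&=[b]_\times\circ d\Theta+dU-b\,dt,\\
d\hat P&=\big(\hat V+2T^{-1}(\bar P-\hat P)\big)dt,\\
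d\hat W&=\big(\hat Rb+g+T^{-2}(\bar P-\hat P)\big)dt.
\end{aligned}\tag{12}
$$

Ties in (11) are resolved by any measurable rule. An update requires $3n$ evaluations of $\psi$ and one $3\times3$ singular value decomposition [17]. Values at frame times are taken after the update.

Measure the initial error by
$$
\Lambda_0=\sum_i|p_i-P(0)-R(0)\hat y_i(0^-)|+|P(0)-\hat P(0)|+T|V(0)-\hat W(0)|,
$$
and put $\Lambda_t=\Lambda_0\exp(-t/(4T))$.

**Theorem 1.** *Let Assumptions 1–3 hold and let $T\le T_0$. For every motion in $\mathcal T$ and every initial estimate, Algorithm 1 has the following properties.*

*1) For all $t\ge0$,*
$$
\begin{aligned}
\|\hat R-R\|_2&\le C(\sigma T+\Lambda_t),\\
\|\hat P-P\|_2&\le C(\sigma T^{3/2}+\Lambda_t),\\
\|\hat V-V\|_2&\le C(\sigma T^{1/2}+\Lambda_t/T).
\end{aligned}\tag{13}
$$

*2) If $f$ is supported in $[-\varepsilon,\varepsilon]$, then with probability one $|\hat R-R|+|\bar P-P|\le C_1\varepsilon$ at every frame. At these times, the projection of $\hat P$ onto the ball of radius $C_1\varepsilon$ about $\bar P$ has error at most $2C_1\varepsilon$ and also satisfies (13).*

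*Proof.* Between frames, the states other than $\hat R$ solve linear equations with bounded coefficients. The update of $\hat y_i$ is Lipschitz. Hence the solution exists, and its moments are bounded on finite intervals.

*Step 1: Error dynamics.* Define
$$
q_i=p_i-P,\qquad e_i=q_i-R\hat y_i,\qquad O=\hat RR^\top,\qquad \zeta=\bar P-P,
$$
and $e=(e_1,\dots,e_n)$. At a frame, $R^\top e_i$ is replaced by $\mathcal U(R^\top e_i,\nu_{i,k})$. Since $R$ is deterministic and orthogonal, (9) and (10) apply to this update of $e$.

Let $dM=R\mathcal Q_\Omega d\beta_\Omega$ and $dM_a=R\mathcal Q_ad\beta_a$. Put $K=-\frac12\sum_l[m_l]_\times^2$, where the $m_l$ are the columns of $R\mathcal Q_\Omega$. Then $|K|\le\sigma^2$. Between frames, in Itô form,
$$
de_i=dM\times(q_i-e_i)+\big(K(q_i-e_i)+u\big)dt,\qquad u=O^\top\hat V-V. \tag{14}
$$

During prediction, the vectors $\hat y_i-\hat y_c$ undergo a common rotation and $\hat R(\hat y_i-\hat y_c)$ stays constant. Thus $\hat R$ solves the minimization in (11) at all times. Equivalently, $O$ minimizes
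$$
\sum_i|(\mathbf I_3-O)(p_i-p_c)+O(e_i-e_c)|^2.
$$
Assumption 1 gives $\sum_i|(\mathbf I_3-O)(p_i-p_c)|^2\ge c|\mathbf I_3-O|^2$ on $\mathbb{SO}(3)$. Comparison with the identity therefore shows that $|O-\mathbf I_3|\le C|e|$. The minimum at $e=0$ is nondegenerate, so $O$ is a smooth function of $e$ near zero by the implicit function theorem. Since $\zeta=(\mathbf I_3-O)q_c+Oe_c$, there is a deterministic linear map $J_t$, with $|J_t|\le C$, such that for all $e$,
$$
|O-\mathbf I_3|+|\zeta|\le C|e|,\qquad |\zeta-J_te|\le C\min\{|e|,|e|^2\}. \tag{15}
$$

Next, $\mu=Rb$ satisfies
$$
d\mu=(\dot V-g-\mu-K\mu)dt-dM\times\mu+dM_a.
$$
Let $\bar\mu$ solve $\dot{\bar\mu}=\dot V-g-\bar\mu$ with $\bar\mu(0)=0$. The equation for $\bar\mu-V$ shows that $|\bar\mu|\le C$. For $\tilde\mu=\mu-\bar\mu$, the drift of $|\tilde\mu|^2$ is
$$
-2|\tilde\mu|^2+2\bar\mu^\top K\mu+\mathrm{Tr}\{\mathcal Q_a\mathcal Q_a^\top\}\le-|\tilde\mu|^2+C\sigma^2.
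$$
Its quadratic variation has rate at most $C\sigma^2|\tilde\mu|^2$. Itô's formula for $|\tilde\mu|^8$ then gives $\|\tilde\mu\|_8\le C\sigma$. Put $r=(\mathbf I_3-O)\mu$. Since $|O-\mathbf I_3|\le2$, (15) also gives $|O-\mathbf I_3|\le C|e|^{1/2}$. Hence
$$
\|r\|_4\le C\|e\|_4+C\sigma\|e\|_4^{1/2}\le CT^{-1/2}(w+\|e\|_4). \tag{16}
$$

Define $z=V-\mu-\hat W$ and $Y=(P-\hat P,\,Tz)$. Then $V-\hat V=z+r$. The process $Y$ has no jumps and satisfies
$$
dY=\frac{AY-B\zeta}{T}dt+\begin{bmatrix}r\\T(r+K\mu)\end{bmatrix}dt+\begin{bmatrix}0\\T(dM\times\mu-dM_a)\end{bmatrix},
$$
where
$$
A=\begin{bmatrix}-2\mathbf I_3&\mathbf I_3\\-\mathbf I_3&0\end{bmatrix},\qquad B=\begin{bmatrix}2\mathbf I_3\\\mathbf I_3\end{bmatrix}.
$$
All eigenvalues of $A$ equal $-1$, so $|\exp(A\tau)|\le C\exp(-\tau/2)$. Variation of constants and the Burkholder–Davis–Gundy inequality give
$$
\begin{aligned}
Y_t&=\exp(At/T)Y_0-\frac1T\int_0^t\exp\Big(A\frac{t-\tau}{T}\Big)B\zeta_\tau\,d\tau+I_t,\\
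\|I_t\|_4&\le CwT^{1/2}+C\int_0^t\exp\Big(-\frac{t-\tau}{2T}\Big)\|r_\tau\|_4\,d\tau.
\end{aligned}\tag{17}
$$

*Step 2: Feature and attitude errors.* The following comparison is used repeatedly. Suppose that $\phi\ge0$ satisfies $T^2\dot\phi\le\phi/8+F$ between frames and $\phi^+\le(1-\eta_w/4)\phi+\eta_wF$ at frames. Suppose also that $0\le F(\tau)\le\exp((t-\tau)/T)F(t)$ for $\tau\le t$. Because $\eta_w=h/T^2\le1$, the homogeneous transition factor from $\tau$ to $t$ is at most $C\exp(-(t-\tau)/(8T^2))$. Summing the inputs and using $T\le1/16$ gives
$$
\phi(t)\le C\exp(-t/T)\phi(0^-)+CF(t). \tag{18}
$$

Let $\xi_t=w+\Lambda_t$. On any fixed finite interval $[0,t^*]$, the number $\kappa=1+\sup_t\|e_t\|_4/\xi_t$ is finite. Equations (15)–(17) imply $\|Y_t\|_4\le C\kappa\xi_t$. Since $|u|\le|z|+|r|+\rho|O-\mathbf I_3|$,
$$
\|u_t\|_4\le C\kappa\xi_t/T. \tag{19}
$$
For $\phi=\mathbb E|e|^4$, equation (14) gives
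$$
\dot\phi\le C\,\mathbb E\big[|e|^3|u|+\sigma^2(|e|^2+|e|^4)\big].
$$
Using $\sigma^2=w^2/T^2$, $w\le T_0$, and Young's inequality, one obtains
$$
T^2\dot\phi\le\phi/8+CT^8\|u\|_4^4+Cw^4\le\phi/8+C(1+T\kappa)^4\xi_t^4.
$$
Together with (10) and (18), this shows that $\kappa\le C(1+T\kappa)$. For small $T_0$ it follows that $\kappa\le C$, independently of $t^*$. Therefore
$$
\|e_t\|_4\le C\xi_t,\qquad t\ge0. \tag{20}
$$
By (15), this proves the attitude bound in (13).

*Step 3: Averaging of the feature errors.* The position bound in (13) is smaller than $w$, so it requires cancellation in the integral in (17). Define an auxiliary process $e^\circ$ by $e^\circ(0^-)=0$ and $de_i^\circ=dM\times q_i$. At frames, apply the same update as for $e$, with the same noise. The argument of Step 2, without the drift terms, gives $\|e_t^\circ\|_4\le Cw$.

The difference $\delta=e-e^\circ$ satisfies
$$
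d\delta_i=-dM\times e_i+\big(K(q_i-e_i)+u\big)dt.
$$
For $\phi=\mathbb E|\delta|^2$, (19), (20), and $w\le\min\{T,\xi_t\}$ yield
$$
T^2\dot\phi\le\phi/8+CT^4\big(\|u\|_2^2+\sigma^4(1+\xi_t^2)\big)+Cw^2\xi_t^2\le\phi/8+CT^2\xi_t^2.
$$
At frames, $\phi$ contracts by (9). Thus (18) gives $\|\delta_t\|_2\le C(wT+\Lambda_t)$. Also, $\min\{\xi_t,\xi_t^2\}\le C(w^2+\Lambda_t)$. It follows from (15) and (20) that
$$
\|\zeta_t-J_te_t^\circ\|_2\le C(wT+\Lambda_t). \tag{21}
$$

For $\tau\le t$, the value $e_t^\circ$ is an odd function of $e_\tau^\circ$ and the subsequent noise, taken jointly. That noise is symmetric and independent of $e_\tau^\circ$. A copy of the process restarted from zero at time $\tau$ therefore has mean zero. Comparing the two copies by (9) gives
$$
\big|\mathbb E[e_t^\circ\mid e_\tau^\circ]\big|\le C\exp\Big(-\frac{t-\tau}{2T^2}\Big)|e_\tau^\circ|.
$$
Consequently $|\mathbb E[e_t^\circ e_\tau^{\circ\top}]|\le Cw^2\exp(-(t-\tau)/(2T^2))$. Since $J_\tau$ is deterministic, expanding the square gives
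$$
\Big\|\frac1T\int_0^t\exp\Big(A\frac{t-\tau}{T}\Big)BJ_\tau e_\tau^\circ\,d\tau\Big\|_2^2\le\frac{C}{T^2}\,w^2\,T\,T^2=Cw^2T. \tag{22}
$$
Inserting (16) and (20)–(22) into (17) yields $\|Y_t\|_2\le C(wT^{1/2}+\Lambda_t)$. The remaining bounds in (13) follow from $w=\sigma T$, $V-\hat V=z+r$, and (16).

*Step 4: Bounded noise.* By Lemma 2, every coordinate of $y_{i,k}-\hat y_i$ has magnitude at most $\varepsilon$ after the update. Hence $|e|\le2\varepsilon\sqrt{3n}$, and (15) gives the pose bound. The ball in the statement contains $P$, so projection onto it cannot increase the position error. $\blacksquare$

## VI. Limits of Performance

The next lemma separates the noise density into a regular part and a part of small mass.

**Lemma 3.** If $\eta(s)\le1/4$, there are densities $f_s,\tilde f_s$ and a number $0\le\pi_s\le2\eta(s)$ such that $f=(1-\pi_s)f_s+\pi_s\tilde f_s$ and, for all $x$,
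$$
1-\mathcal A\big(f_s,f_s(\cdot-x)\big)\le7x^2\eta(s)/s^2, \tag{23}
$$
$$
1-\mathcal A\big(f,f(\cdot-x)\big)\le(2+4x^2/s^2)\eta(s). \tag{24}
$$

*Proof.* Recall $x_s$ from the proof of Lemma 1. If $x_s=\infty$, let $v=\sqrt f$. Otherwise put $q=S(x_s)\in(0,\eta(s)]$ and
$$
v(x)=\sqrt{f(x)}\,\min\big\{1,(S(|x|)/q-1)_+\big\}.
$$
Define $\pi_s=1-\int v^2$ and $f_s=v^2/(1-\pi_s)$. Let $\tilde f_s=(f-v^2)/\pi_s$, or any density if $\pi_s=0$.

The cutoff equals one where $S\ge2q$, so $\pi_s\le2\eta(s)$. It vanishes for $|x|\ge x_s$. On $\{q<S<2q\}$ its derivative has magnitude $2f/q\le2\lambda$. In both cases, (4) gives
$$
|v'(x)|\le\tfrac52\lambda(|x|)\sqrt{f(x)}\;\mathbf 1_{\{|x|<x_s\}},\qquad \int v'^2\le7\eta(s)/s^2.
$$
Both claims follow from $v^2\le f$, $\pi_s\le1/2$, and
$$
\int v\,v(\cdot-x)=1-\pi_s-\tfrac12\int\big(v-v(\cdot-x)\big)^2\ge1-\pi_s-\tfrac12x^2\int v'^2.\qquad\blacksquare
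$$

**Theorem 2.** *Let Assumptions 1–3 hold with $\mathcal Q_\Omega=\mathcal Q_a=\sigma\mathbf I_3$. Suppose that $T\le T_0$, $h\le T^{5/2}$, and $t\ge2T$. Every estimator of the state at time $t$ from the data up to that time satisfies*
$$
\begin{aligned}
\sup_{\mathcal T}\mathbb P\{|\hat R-R|\ge c\sigma T\}&\ge c,\\
\sup_{\mathcal T}\mathbb P\{|\hat P-P|\ge c\sigma T^{3/2}\}&\ge c,\\
\sup_{\mathcal T}\mathbb P\{|\hat V-V|\ge c\sigma T^{1/2}\}&\ge c.
\end{aligned}
$$
*In particular, the three ultimate bounds in (13) are minimax up to constants independent of $f$, $\sigma$, and $h$.*

*Proof.* The condition on $h$ means that $\eta_w\le T^{1/2}$. Thus (7) and Lemma 3 apply to every $s\le w$.

Choose a pose $(R_*,P_*)$, with $|P_*|<\rho/2$, for which none of the vectors $R_*^\top(p_i-P_*)$ lies on a coordinate axis. Choose a unit vector $\omega$ whose cross product with each of these vectors has no zero coordinate. This excludes only finitely many planes. Consider the poses
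$$
R=R_*\exp(\theta[\omega]_\times),\qquad P=P_*+x,
$$
and denote their $3n$ noise-free feature coordinates by $H_j(\theta,x)$. These functions are Lipschitz for bounded $x$, and $\partial_\theta H_j(0,0)\ne0$.

*Step 1: Attitude.* Keep $x=0$. Compare $\theta\equiv0$ with a path that rises linearly from $0$ to $w$ during $[t-T^2,t]$. By (A2), the gyroscope affinity is $\exp(-1/8)$, and the accelerometer affinity is at least $\exp(-CT^4)$. At most $C/\eta_w$ feature coordinates are shifted, each by at most $Cw$. By (24), each has affinity at least $1-C\eta_w$. The total affinity is at least $c$, and (A3) proves the first claim.

*Step 2: Two random motions.* Renumber the frames so that frame $0$ is the last one at or before $t-T$ and frame $N$ is the first one at or after $t$. Give the estimator all data up to frame $N$. Then $Nh\le2T$ and $N\eta_w\le2/T$.

Let $D=\sigma T^{3/2}=wT^{1/2}$. Fix a smooth $\chi:\mathbb R\to\mathbb R^3$, supported in $[-1,1]$, with $|\chi(0)|=|\chi'(0)|=1$. Under hypothesis 0 let $x\equiv0$, and under hypothesis 1 let
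$$
x(\tau)=d(\tau):=D\chi((\tau-t)/T).
$$
At time $t$, the positions differ by $\sigma T^{3/2}$ and the velocities by $\sigma T^{1/2}$.

Under both hypotheses, let $\theta=(\theta_1,\dots,\theta_N)$ be a centered Gaussian random walk from $\theta_0=0$, with step variance $\sigma^2h$, independent of all sensor noise. Denote its density by $\gamma$. Interpolate linearly between frames, and extend the path by constants. For small $T_0$, all resulting motions belong to $\mathcal T$. By (A3), it suffices to show that the two data laws, averaged over $\theta$, have affinity $\mathcal A\ge c$.

*Step 3: Labels for the feature noise.* Generate the noise in frames $1,\dots,N$ as follows, independently of $\theta$ and identically under both hypotheses. Call frame $0$ *marked*. At frame $k$, let $\ell_k\ge1$ be the number of periods since the last earlier marked frame, and put
$$
s_k=w\min\{1,(\ell_k\eta_w)^{1/2}\}.
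$$
Visit the $3n$ coordinates in order. With probability $1-\pi_{s_k}$, label the coordinate *regular* and draw its noise from $f_{s_k}$. Otherwise label it *edge* and draw from $\tilde f_{s_k}$. At the first edge label, mark the frame, label its remaining coordinates *raw*, and draw their noise from $f$.

Given all earlier draws, each noise coordinate has density $f$. The construction therefore reproduces Assumption 3. Given all labels, the noise coordinates are independent. By (7),
$$
\mathbb P\{k\text{ is marked}\mid\text{earlier frames}\}\le C\eta_ws_k/w. \tag{25}
$$
The expected number of marked frames is thus at most $1+CN\eta_w$. Since $\sum_{1\le\ell\le1/\eta_w}(\ell\eta_w)^{-1/2}\le2/\eta_w$, summing over the runs that follow marked frames gives
$$
\mathbb E\sum_{k=1}^N\frac{w}{s_k}\le N+\frac{2(1+CN\eta_w)}{\eta_w}\le\frac{C}{T\eta_w}. \tag{26}
$$

*Step 4: Concealing the shift at the edge coordinates.* By the implicit function theorem and a cutoff in the angle, there are a constant $\theta_*>0$ and smooth functions $\Xi_j(\vartheta,x)$, defined for $\vartheta\in\mathbb R$ and small $x$, such that
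$$
\begin{gathered}
|\Xi_j|+|\partial_\vartheta\Xi_j|\le C|x|,\\
H_j(\vartheta+\Xi_j(\vartheta,x),x)=H_j(\vartheta,0)\quad\text{for }|\vartheta|\le\theta_*.
\end{gathered}\tag{27}
$$
Fix the labels and set $\Delta_0=0$. At a marked frame $k\ge1$ with edge coordinate $j$, set
$$
\Delta_k=\Xi_j(\theta_k,d(t_k)),\qquad \Xi_k'=\partial_\vartheta\Xi_j(\theta_k,d(t_k)).
$$
Interpolate $\Delta$ linearly between marked frames, and keep it constant after the last one. Then $|\Delta_k|\le CD$ and $|\Xi_k'|\le CD$.

The map $\Phi(\theta)=\theta+\Delta(\theta)$ acts by an increasing diffeomorphism on each marked coordinate. It translates the other coordinates by functions of the marked ones. Hence it is a diffeomorphism of $\mathbb R^N$. The density of $\Phi^{-1}(\theta)$ relative to $\gamma$ is
$$
L(\theta)=\frac{\gamma(\Phi(\theta))}{\gamma(\theta)}\prod_{k\text{ marked}}(1+\Xi_k'),\qquad \mathbb EL=1.
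$$
Here and below, products and sums over marked frames omit frame $0$.

Compare the law of $(\text{labels},\theta,\text{data})$ under hypothesis 0 with that of $(\text{labels},\Phi^{-1}(\theta),\text{data})$ under hypothesis 1. By (A1),
$$
\mathcal A\ge\mathbb E\Big[L^{1/2}\,\mathcal A_{\rm IMU}\prod_{k,j}\mathcal A_{k,j}\Big]. \tag{28}
$$
The expectation is over the labels and $\theta\sim\gamma$. The affinities inside compare the conditional sensor laws for the paths $(\theta,0)$ and $(\Phi(\theta),d)$.

On the event $\mathcal G=\{\max_k|\theta_k|\le\theta_*\}$, every edge factor equals one by (27). Write $\exp(-Z)$ for the integrand of (28) with the edge factors omitted. It is at most $L^{1/2}$. Kolmogorov's inequality gives $\mathbb P(\mathcal G^c)\le CT$. The Jensen and Cauchy–Schwarz inequalities now give
$$
\mathcal A\ge\mathbb E\exp(-Z)-\mathbb E[L^{1/2}\mathbf 1_{\mathcal G^c}]\ge\exp(-\mathbb EZ)-CT^{1/2}. \tag{29}
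$$

*Step 5: Bound on $\mathbb EZ$.* Since $D^2/(\sigma^2h)=T/\eta_w$, the energy of the change of path satisfies
$$
\mathcal E:=\sum_{k=1}^N\frac{(\Delta_k-\Delta_{k-1})^2}{\sigma^2h}\le\sum_{k\text{ marked}}\frac{CT}{\ell_k\eta_w}\le CT\sum_{k\text{ marked}}\frac{w^2}{s_k^2}.
$$
There are four contributions to $Z$.

1. *Attitude prior.* Gaussian integration by parts gives $\mathbb E[-\Delta^\top\nabla\log\gamma]=\mathbb E\,\mathrm{div}\Delta=\mathbb E\sum_{k\text{ marked}}\Xi_k'$. Hence
$$
\mathbb E[-\log L]=\tfrac12\mathbb E\mathcal E+\mathbb E\sum_{k\text{ marked}}\big(\Xi_k'-\log(1+\Xi_k')\big).
$$
Each term of the last sum is at most $CD^2\le CT$.

2. *IMU.* By (A2), the gyroscope contributes $\mathcal E/8$. The apparent accelerations $R^\top(\ddot P-g)$ differ by at most $|\ddot d|+CD\le C\sigma T^{-1/2}$, during a time of at most $2T$. The accelerometer therefore contributes at most $C$.

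3. *Regular coordinates.* Each is shifted by at most $CD$. By (23) and (7),
$$
1-\mathcal A_{k,j}\le CD^2\eta(s_k)/s_k^2\le CT\eta_ww/s_k\le CT.
$$
Thus $-\log\mathcal A_{k,j}\le CT\eta_ww/s_k$ for small $T_0$.

4. *Raw coordinates.* These occur only in marked frames. By (24) with $s=D$ and by (7), each contributes at most $C\eta(D)\le CT^{1/2}\eta_w\le CT$.

Adding these bounds and using (25) and then (26), one obtains
$$
\mathbb EZ\le C+CT\,\mathbb E\sum_{k=1}^N\Big(\eta_w\frac{w}{s_k}+\mathbf 1_{\{k\text{ marked}\}}\frac{w^2}{s_k^2}\Big)\le C+CT\eta_w\,\mathbb E\sum_{k=1}^N\frac{w}{s_k}\le C.
$$
The constants do not grow when $T_0$ is reduced. Hence (29) gives $\mathcal A\ge c$. $\blacksquare$

**Remark 1.** By Lemma 1, the condition $h\le T^{5/2}$ holds whenever $4\sigma f(0)T^{1/2}\le1$. Some restriction is necessary: if the feature noise is far below $\sigma\sqrt h$, a single frame gives the attitude more accurately than $w$.

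**Remark 2.** The angular rates in Step 2 are of order $\sigma/\sqrt h$, the size of the gyroscope noise averaged over one frame. The theorem does not cover motion classes that exclude such rates.

The probability-one bounds of Theorem 1 are also of the best possible order.

**Proposition 1.** *Let Assumptions 1–3 hold with $\mathcal Q_\Omega=\mathcal Q_a=\sigma\mathbf I_3$, and let $f$ have support $[-\varepsilon,\varepsilon]$ with $\varepsilon\le1$. Suppose that, at a given time $t$, the attitude, position, and velocity errors of an estimator are at most $\xi_R$, $\xi_P$, and $\xi_V$ with probability one for every motion in $\mathcal T$. Then $\xi_R\ge c\varepsilon$, $\xi_P\ge c\varepsilon$, and $\xi_V\ge\rho$. The last value is attained by $\hat V=0$.*

*Proof.* If the feature coordinates of two motions always differ by less than $2\varepsilon$, their data laws on $[0,t]$ have positive affinity by (A1) and (A2). Apply (A3) to two constant poses at distance of order $\varepsilon$. For velocity, keep the attitude constant and take $P(\tau)=\pm\rho\delta\sin((\tau-t)/\delta)\,v$, with $|v|=1$ and $\delta>0$ small. The velocities at time $t$ differ by $2\rho$. $\blacksquare$

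## VII. Results for Specific Noise Densities

For uniform noise on $[-\varepsilon,\varepsilon]$, one has $\lambda(x)=1/(\varepsilon-x)$ and $\eta(s)=2s/\varepsilon-s^2/\varepsilon^2$ for $s\le\varepsilon$. When $w<\varepsilon$, the transformation (8) is
$$
\psi(x)=\frac{w^2}{\varepsilon}\,\frac{x}{\varepsilon-|x|},\qquad |x|\le\varepsilon-w,
$$
continued with slope one. This is the funnel barrier of [7], placed at the noise bound and limited in slope. Under the conditions of Theorem 2, the minimax attitude, position, and velocity errors are of orders
$$
(\sigma^2\varepsilon h)^{1/3},\qquad(\sigma\varepsilon h)^{1/2},\qquad(\sigma^5\varepsilon h)^{1/6}.
$$

More generally, $f\propto(\varepsilon-|x|)^{\alpha-1}$ on $(-\varepsilon,\varepsilon)$ has $\lambda(x)=\alpha/(\varepsilon-x)$. As $s\to0$, $\eta(s)$ is of order $s^\alpha$ for $1\le\alpha<2$, and of order $s^2\log(1/s)$ for $\alpha=2$. For $\alpha>2$ and for Gaussian noise, $\mathbb E\lambda(|\nu|)^2$ is finite and $\eta(s)$ is of order $s^2$. For fixed $f$ and $\sigma$, Theorems 1 and 2 give the following minimax orders as $h\to0$, where $\bar h=h/\log(1/h)$.

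| Feature noise | Attitude | Position | Velocity |
|---|---|---|---|
| Uniform | $h^{1/3}$ | $h^{1/2}$ | $h^{1/6}$ |
| $1<\alpha<2$ | $h^{1/(2+\alpha)}$ | $h^{3/(4+2\alpha)}$ | $h^{1/(4+2\alpha)}$ |
| Triangular | $\bar h^{1/4}$ | $\bar h^{3/8}$ | $\bar h^{1/8}$ |
| Gaussian, or $\alpha>2$ | $h^{1/4}$ | $h^{3/8}$ | $h^{1/8}$ |

Kalman theory describes the feature noise by its variance. An error bound that is valid for all noise densities of a given variance must hold for Gaussian noise. By Theorem 2, it cannot improve on the last row.

The position and velocity orders in the first row are caused by the coupling with attitude, as the next result shows.

**Proposition 2.** *Let Assumptions 1–3 hold with $f$ uniform on $[-\varepsilon,\varepsilon]$, and fix $\sigma$ and $\varepsilon$. If the attitude path is given to the estimator, position and velocity can be estimated with errors $O_{\mathbb P}(h^{3/5})$ and $O_{\mathbb P}(h^{1/5})$ as $h\to0$, uniformly over $\mathcal T$ and $t\ge h^{2/5}$.*

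*Proof.* Let $T_1=h^{2/5}$, and let $|\cdot|_\infty$ be the supremum norm on $[t-T_1,t]$. Integrating $R\,dU+g\,d\tau$ twice determines $P$ on this interval up to an unknown affine function and a noise term $Z$. This term satisfies $|Z|_\infty=O_{\mathbb P}(T_1^{3/2})$ and $|\dot Z(t)|=O_{\mathbb P}(T_1^{1/2})$.

Estimate the affine function by minimizing the largest absolute coordinate of the feature residuals, and let $B$ be its error. Comparison with the true affine function shows that every coordinate of $\nu_{i,k}+R(t_k)^\top B(t_k)$ has magnitude at most $\varepsilon+2|Z|_\infty$.

Take a $1/20$-net of the affine functions of unit norm. Its size is an absolute constant. Each net element $B_0$ has magnitude at least $1/2$ on a quarter of the interval. At every frame there, some coordinate of $R^\top B_0$ has magnitude at least $1/4$. For $x>0$, with probability at least $1-\exp(-cx/\varepsilon)$, one of these coordinates has noise within $xh/T_1$ of the support endpoint of the same sign.

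Suppose this occurs for all net elements. If $B\ne0$, choose $B_0$ within $1/20$ of $B/|B|_\infty$. The corresponding coordinate gives
$$
|B|_\infty/5\le2|Z|_\infty+xh/T_1.
$$
Thus $|B|_\infty=O_{\mathbb P}(h^{3/5})$. The slope of $B$ is at most $2|B|_\infty/T_1$, which gives the velocity bound. $\blacksquare$

## VIII. Conclusion

For navigation with Brownian IMU noise and symmetric log-concave feature noise, the equation $w^2\eta(w)=\sigma^2h$ determines the achievable steady-state performance. When $T=w/\sigma$ is small and $h\le T^{5/2}$, the minimax attitude, position, and velocity errors over $\mathcal T$ are of orders $\sigma T$, $\sigma T^{3/2}$, and $\sigma T^{1/2}$. A globally convergent recursive filter attains all three. For uniform noise its innovation is a funnel barrier, and its errors are polynomially smaller than any bound based on the noise variance alone.

The constants depend on the feature configuration and have not been optimized. Unknown noise densities, dependent noise coordinates, and sensor biases are not treated, and no experiments are reported.
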